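# The Empirical Content of Costly Bayesian Inference from Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Departures from Bayes' rule are often attributed to a cognitive cost, which the observer trades off at each observation against the Kullback–Leibler divergence from the Bayesian posterior. We ask which behaviors this principle excludes when the cost is unknown, for an observer who infers the bias of a coin from a uniform prior. A forecasting rule bounded away from 0 and 1 is produced by some cost if and only if it *habituates*: along every streak of identical outcomes, the squared changes of the forecast have a finite sum. Such a rule is produced by a convex cost if and only if the running averages of these sums are uniformly bounded. In both cases, a hard constraint on the posterior suffices. Convex costs therefore reproduce every finite table of forecasts in $(0,1)$. They also reproduce every long-run pattern of bias and variability that depends continuously on the coin and stays away from 0 and 1. A precision cost plus a smooth convex function of finitely many expectations approximates, uniformly in time, any rule with fading memory. Finally, if posteriors of finite entropy and their mean log-odds are measured to arbitrary accuracy over finitely many flips, arbitrary costs and convex costs are each characterized by one inequality per history.

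## 1 Introduction

An explanation of a cognitive bias is informative to the extent that it rules out other biases. Accounts in which people reason correctly from mistaken priors have been criticized on this ground [1]. By the complete class theorem, essentially every admissible decision rule is optimal under some prior [2]. Resource-rational accounts offer an alternative, in which the observer's model of the world is correct but computation is costly [3].

Prat-Carrabin, Meyniel, Tsodyks and Azeredo da Silveira [4] gave this alternative a precise form for sequential inference. After each observation, their observer adopts the belief that minimizes the divergence from the Bayesian posterior plus a fixed cost. They solved the model for two costs, found opposite biases, and left open which cost describes the brain. They also argued that a cost, unlike a mistaken prior, predicts how behavior changes across conditions, and they called for experiments that vary the bias of the coin. Later work compared both costs with human predictions [5]. Related studies derive particular updating rules from optimization, or axiomatize a single update [6–8]. To our knowledge, the set of sequential behaviors that the framework allows has not been determined.

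One might expect this set to be small. The prior and the likelihood are fixed, the same cost is used at every trial, and the observer remembers nothing except its current belief. If the cost is convex, each update is the solution of a strictly convex problem.

Here, we determine this set for the coin task of Ref. [4], among forecasting rules bounded away from 0 and 1. The only restriction shared by all costs is that the changes of the forecast are square-summable during an endless streak. Convexity adds a uniform version of this restriction and nothing else (Theorem 1). In particular, no finite table of forecasts in $(0,1)$ can refute the framework. Smooth convex costs added to a precision cost remain flexible enough to approximate every rule with fading memory (Theorem 2). We then identify a measurement that can refute the framework, the posterior mean of the log-odds, and we find all the restrictions on approximately measured posteriors of finite entropy over a finite horizon (Theorem 3). The proofs are in the Methods.

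## 2 Results

### 2.1 Costly inference with an arbitrary cost

A *history* is a finite word $w$ in the letters 1 (head) and 0 (tail). Let $W$ be the set of histories, $\varnothing$ the empty history, and $W_+=W\setminus\{\varnothing\}$. We write $|w|$ for the length of $w$, $x(w)$ for its last letter, $w_{1:t}$ for its first $t$ letters, and $w^-$ for $w$ without its last letter.

A *belief* is a probability measure on the values $p\in[0,1]$ of the probability of a head. The likelihoods are $\ell_1(p)=p$ and $\ell_0(p)=1-p$, and we set

$$L_x(Q)=-\int\ln\ell_x\,dQ\in[0,\infty].$$

A *cost* is any function $C$ from beliefs to $[0,\infty]$. Its weight in the trade-off is absorbed in its definition.

The observer starts from the uniform belief $P_\varnothing$. If it holds $P_w$ and sees $x$, the Bayesian posterior is proportional to $\ell_xP_w$. Its new belief $P_{wx}$ minimizes the Kullback–Leibler divergence $D$ from this posterior plus the cost. Up to an additive constant, the objective is

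$$G_{wx}(Q)=D(Q\|P_w)+L_x(Q)+C[Q].\tag{1}$$

We say that $C$ *generates* the beliefs $(P_w)$ if, at every step, the minimum is finite and is attained only at $P_{wx}$. Uniqueness prevents behavior from being hidden in the breaking of ties.

A *forecasting rule* is a function $f:W_+\to[0,1]$. The cost generates $f$ if $f(w)=\int p\,dP_w$ for all $w\in W_+$. A rule is *interior* if its values lie in $[\delta,1-\delta]$ for some $\delta>0$. Any rule becomes interior after an arbitrarily small lapse, $f\mapsto(1-\varepsilon)f+\varepsilon/2$.

Both costs of Ref. [4] are convex. The precision cost is $\lambda D(Q\|P_\varnothing)$, and the unpredictability cost is linear in $Q$. We also consider *hard constraints*, which equal zero on a family of beliefs and infinity elsewhere. Compactness of a family refers to weak convergence.

### 2.2 Forecasts under arbitrary and convex costs

Suppose that the last outcome of a history $w\in W_+$ is repeated forever. We measure the subsequent movement of the forecast by

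$$R(w)=\sum_{n\ge0}\big(f(wx^{n+1})-f(wx^n)\big)^2,\qquad x=x(w).$$

**Theorem 1.** *Let $f$ be an interior forecasting rule.*

*(i) Some cost generates $f$ if and only if*

$$R(w)<\infty\quad\text{for every }w\in W_+.\tag{2}$$

*In this case, a hard constraint to a compact family generates $f$.*

*(ii) Some convex cost generates $f$ if and only if*

$$\sup_{w\in W_+}\frac1{|w|}\sum_{t=1}^{|w|}R(w_{1:t})<\infty.\tag{3}$$

*In this case, a hard constraint to a compact convex family generates $f$.*

*The conditions remain necessary for rules that are not interior.*

We call condition (2) *habituation*. It excludes, for example, a forecast that alternates with the parity of the trial number. It places no restriction on the size or the direction of the response to a change of outcome.

The two conditions differ. For $w$ not ending in $x$, let $f(wx^n)=\frac12+\frac14(-1)^{\min(n,|w|^2)}$. This rule satisfies (2) but not (3).

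Necessity follows from a descent argument. During a streak of $x$, each change of belief is paid for by a decrease of the nonnegative quantity $L_x+C$. The converse rests on the fact that the divergence obeys no triangle inequality. We show that a small part of the belief, which has no effect on the forecast, can add almost arbitrary amounts to the divergences among countably many beliefs. We choose these amounts so that the intended belief wins at every step.

### 2.3 Biases, variability, and sequential effects

Let $\operatorname{var}_n(f)$ be the supremum of $|f(v)-f(w)|$ over histories of length at least $n$ that share their last $n$ letters.

**Corollary.** *Each of the following is generated by a hard constraint to a compact convex family.*

*(a) Any assignment of forecasts in $(0,1)$ to the nonempty histories of length at most $N$.*

*(b) Any interior rule with $\sum_n\operatorname{var}_n(f)^2<\infty$.*

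*(c) Given any weakly continuous family $(\mu_p)_{0<p<1}$ of probability laws on $[\delta,1-\delta]$, with $\delta>0$, a rule whose forecast converges in distribution to $\mu_p$ under the coin $p$, for every $p\in(0,1)$.*

Part (c) concerns the experiment proposed in Ref. [4]. The mean of $\mu_p$ gives the bias and its spread gives the variability. Both can be prescribed, with one cost serving for all coins. The bias curve may be S-shaped, inverse-S-shaped, or decreasing.

Part (b) applies to the models of sequential effects in which the observer learns transition probabilities with a leaky memory [5, 9]. Their forecast has the form $(1+n_1)/(2+n_0+n_1)$, where $n_x$ is an exponentially discounted count of the occurrences of $x$ after the current context. These rules are interior, and their variations decay geometrically. Each is thus reproduced exactly by a costly observer who assumes that the flips are independent.

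### 2.4 Forecasts under smooth costs

The families used in Theorem 1 are highly irregular, so one may hope that regular costs are much more restrictive. Say that $f$ has *fading memory* if $\operatorname{var}_n(f)\to0$.

**Theorem 2.** *Let $f$ have fading memory, and let $\varepsilon>0$. There are a weight $\lambda>0$, finitely many bounded functions $\phi_i$ on $[0,1]$, and an infinitely differentiable convex function $\Psi$, such that the cost*

$$C[Q]=\lambda D(Q\|P_\varnothing)+\Psi\Big(\Big(\int\phi_i\,dQ\Big)_i\Big)\tag{4}$$

*generates a rule within $\varepsilon$ of $f$ at every nonempty history.*

The first term is the precision cost, which on its own produces exponential forgetting and a pull toward $1/2$. Neither feature of the forecasts need survive the addition of a smooth convex term. For instance, a cost of the form (4) can produce a gambler's fallacy. Our construction uses a large $\lambda$ and a steep second term.

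### 2.5 The case of a measured posterior

Suppose now that the experimenter measures the whole belief, together with its mean log-odds

$$m(Q)=\int\ln\frac p{1-p}\,dQ=L_0(Q)-L_1(Q).$$

Let $(Q_w)_{1\le|w|\le N}$ be beliefs of finite entropy, that is, with $D(Q_w\|P_\varnothing)<\infty$. A class of costs *explains* them if, for every $\varepsilon>0$, some cost in the class generates, over the first $N$ flips, beliefs with

$$\|P_w-Q_w\|_{\rm TV}<\varepsilon\quad\text{and}\quad|m(P_w)-m(Q_w)|<\varepsilon .$$

**Theorem 3.** *The class of all costs explains $(Q_w)$ if and only if, for every history $w$ with $|w|<N$,*

$$m(Q_{w1})-m(Q_{w0})\ge0.\tag{5}$$

*The class of convex costs explains $(Q_w)$ if and only if, for every such $w$,*

$$m(Q_{w1})-m(Q_{w0})\ge D(Q_{w1}\|Q_{w0})+D(Q_{w0}\|Q_{w1}).\tag{6}$$

By (5), no cost produces a gambler's fallacy in the mean log-odds, although costs can produce one in the forecast. Inequality (6) also forbids overreaction to the last flip. If the likelihood is raised to a power $\beta>0$ in the update, the right side of (6) is $\beta$ times the left side. The unpredictability cost has $\beta=1$ and the precision cost has $\beta=1/(1+\lambda)$. No convex cost gives $\beta>1$.

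Each inequality compares only the two continuations of one history. The assumption that the cost is the same at all histories thus adds no restriction in this setting.

## 3 Discussion

### 3.1 Summary

For interior rules in the coin task, costly inference is equivalent to habituation, and convex costly inference is equivalent to condition (3). The restrictions that a finite experiment can test concern the log-odds. Exact characterizations remain open for non-interior rules, for bounded costs, and for smooth costs.

### 3.2 Unknown costs vs. unknown priors

Theorem 1 plays for costs the role that the complete class theorem plays for priors. A specified cost makes sharp predictions across coins, as in Ref. [4]. The hypothesis that some convex cost exists leaves a continuous interior bias curve entirely free.

Our question belongs to the tradition of revealed preference [10]. Caplin and Dean [11] characterized choices under an unknown cost of acquiring information. Shmaya and Yariv [12] obtained an "anything goes" theorem for Bayesian subjects with unrestricted conjectures about an experiment. In those models the updating is Bayesian. Closer to our setting, Strzalecki [6] and Dominiak, Kovach and Tserenjigmid [7] derive power-weighted updating from optimization, and Zhao [8] axiomatizes updating by minimum divergence. Inequality (5) is an instance of the usual monotonicity condition for optimal choice [13]. The difficulty specific to our problem is that each chosen belief becomes the prior of the next choice, on an infinite tree, under one cost.

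### 3.3 Soft costs vs. hard constraints

Ref. [4] presents costly inference as a relaxation of variational inference, in which beliefs are confined to a family [14]. By Theorem 1, the two generate the same interior rules when the family is unrestricted. The same holds for convex costs and convex families.

The update (1) is also an entropic proximal step. Our proofs of necessity use standard tools of that subject: Csiszár's inequality for projections [15], its proximal version [16], and the telescoping argument behind regret bounds [17]. Building a convex function from inequalities among prescribed iterates is the method of convex interpolation [18], which has been applied to Bregman algorithms with a freely chosen divergence [19]. Here the divergence is fixed, and Lemmas 2 and 3 supply the freedom.

### 3.4 Consequences for experiments

Forecasts can compare specified costs, but they cannot test the general principle in a finite experiment. Nor do they establish that a subject represents transition probabilities, unless the cost is restricted.

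Two routes remain. One is to elicit the mean log-odds and test (5) or (6). The other is to bound the size of the cost. If $C$ is convex and $0\le C\le\varepsilon$, Eq. (10) below bounds the cumulative logarithmic loss over $N$ flips by $\sum_tL_{x_t}(Q)+N\varepsilon+D(Q\|P_\varnothing)$, for every belief $Q$. Large persistent biases then require large costs.

## 4 Methods

### 4.1 Properties of the divergence

We use the following standard facts. The divergence is jointly convex and weakly lower semicontinuous. It is additive over countable products and does not increase under a Markov kernel. Pinsker's inequality, and the Donsker–Varadhan inequality applied to $-\frac12\ln\ell_x$, give

$$D(Q\|P)\ge2\Big(\int p\,dQ-\int p\,dP\Big)^2,\qquad L_x(Q)\le2D(Q\|P_\varnothing)+2\ln2.\tag{7}$$

For countable mixtures with weights $\alpha$ and $\alpha'$, the log-sum inequality gives

$$D\Big(\sum\alpha_iQ_i\,\Big\|\sum\alpha'_iQ'_i\Big)\le D(\alpha\|\alpha')+\sum\alpha_iD(Q_i\|Q'_i).\tag{8}$$

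For a finite mixture $Q=\sum t_iQ_i$,

$$\sum t_iD(Q_i\|P)=D(Q\|P)+\sum t_iD(Q_i\|Q),\tag{9}$$

and the last sum is finite.

**Lemma 1.** *(a) If $C$ is convex and $P_u$ minimizes $G_u$ with a finite value, then $G_u(Q)\ge G_u(P_u)+D(Q\|P_u)$ for every $Q$.*

*(b) Let $g$ and $c_i\ge0$ be real numbers, and suppose that for every $i$*

$$D(Q_i\|P)+L_x(Q_i)+c_i\ge g+D(Q_i\|P').$$

*Then every finite mixture $\sum t_iQ_i$ satisfies this inequality with $\sum t_ic_i$ in place of $c_i$. If all $c_i$ vanish, so does every countable mixture.*

*Proof.* (a) Assume $G_u(Q)<\infty$, and put $Q_t=(1-t)P_u+tQ$. By (9) and convexity,

$$(1-t)G_u(P_u)+tG_u(Q)\ge G_u(Q_t)+tD(Q\|Q_t)\ge G_u(P_u)+tD(Q\|Q_t).$$

Subtract $G_u(P_u)$, divide by $t$, and let $t\to0$, using lower semicontinuity.

(b) For a finite mixture, average the inequalities and apply (9) on both sides. For a countable mixture $Q$, we may assume $D(Q\|P)<\infty$. The normalized partial sums $Q^{(n)}$ are eventually at most $2Q$, so $D(Q^{(n)}\|P)\to D(Q\|P)$ by dominated convergence. Also $L_x(Q^{(n)})\to L_x(Q)$. Lower semicontinuity handles the right side. ∎

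### 4.2 Theorem 1: necessity

Let $u$ end in $x$, and put $U=L_x+C$. Then $U(P_u)\le G_u(P_u)<\infty$. Comparing $P_{ux}$ with the candidate $P_u$ gives

$$D(P_{ux}\|P_u)\le U(P_u)-U(P_{ux}).$$

Summing along the streak and using (7), we obtain $2R(u)\le G_u(P_u)$. This proves (2).

If $C$ is convex, Lemma 1(a) telescopes along any history $w=x_1\cdots x_N$:

$$\sum_{t=1}^NG_{w_{1:t}}(P_{w_{1:t}})\le D(Q\|P_\varnothing)+\sum_{t=1}^N\big(L_{x_t}(Q)+C[Q]\big).\tag{10}$$

Take $Q=P_1$, the belief after one head. Both $D(Q\|P_\varnothing)$ and $C[Q]$ are finite, and so are $L_0(Q)$ and $L_1(Q)$ by (7). The right side is therefore at most a constant times $N$, which proves (3). ∎

Since $G_{wx}\ge-\ln\int\ell_x\,dP_w$, Eq. (10) also gives the bound quoted in Section 3.4.

### 4.3 Beliefs with prescribed divergences

For $0<a<1$, let $A$ be the interval of length $a$ centered at $1/2$.

**Lemma 2.** *Let $\mathcal I$ be a countable set with a distinguished element $\varnothing$. Let $(E_{ij})_{i\ne j}$ be real numbers such that*

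$$\inf_{j\ne i}\min(E_{ij},E_{ji})>0\quad\text{for each }i.\tag{11}$$

*There are beliefs $M_i$ with densities on $A$, with $M_\varnothing$ uniform on $A$, such that $D(M_i\|M_j)=E_{ij}$ for all $i\ne j$. Each $M_i$ has mean $1/2$ and satisfies $L_0(M_i)=L_1(M_i)=L_1(M_\varnothing)$.*

*Proof.* Fix an ordered pair $(i,j)$ and put $c=E_{ij}/2$. Give each index a Bernoulli law, with parameters

$$q_i=\epsilon,\qquad q_j=\epsilon e^{-c/\epsilon},\qquad q_r=\epsilon^2\quad(r\ne i,j).$$

Let $E'$ be the matrix of their divergences. As $\epsilon\to0$, we have $E'_{ij}\to c$. The entries $E'_{ir}$ and $E'_{rj}$ are $O(\epsilon\ln(1/\epsilon))$, uniformly in $r$. The entries $E'_{ji}$, $E'_{ri}$ and $E'_{jr}$ are at most $-\ln(1-\epsilon)$ for small $\epsilon$. All other entries vanish.

By (11), a small $\epsilon$ therefore gives $E'\le\frac23E$ entrywise and $E'_{ij}\ge\frac13E_{ij}$. The remainder $E-E'$ again satisfies (11). Repeat this operation on the remainder, visiting every ordered pair infinitely often. The remainder decreases to zero entrywise. The products $\pi_i$ of the successive Bernoulli laws thus satisfy $D(\pi_i\|\pi_j)=E_{ij}$ on $\{0,1\}^{\mathbb N}$. In particular, $\pi_i\ll\pi_\varnothing$.

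We now transfer these laws to $A$. Lyapunov's theorem states that a nonatomic measure with values in $\mathbb R^n$ has a convex range [20]. Hence any measurable subset of $A$ can be split so that the integrals of $1$, $p$, $\ln p$ and $\ln(1-p)$ are all divided in the same prescribed proportion. Splitting repeatedly, we obtain a map $Z:A\to\{0,1\}^{\mathbb N}$ with law $\pi_\varnothing$ under $M_\varnothing$, such that these four functions have constant conditional expectations given $Z$. Let $M_i$ have density $(d\pi_i/d\pi_\varnothing)(Z)$ with respect to $M_\varnothing$. This preserves the four integrals and the divergences. ∎

Divide $W_+$ into four *types*: the word 0, the word 1, longer words ending in 0, and longer words ending in 1. Given $f$ and $\kappa>0$, put $d(v,v)=0$ and, for $v\ne w$,

$$d(v,w)=\kappa\big(f(v)-f(w)\big)^2+\kappa\mathbf 1[\text{types differ}]+\ln^2\frac{|v|}{|w|}+\big(2^{-|v|}+2^{-|w|}\big).$$

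Each of the four terms is the square of a pseudometric, so $\sqrt d$ satisfies the triangle inequality.

**Lemma 3.** *For every interior rule $f$, there is $\kappa$ with the following property. Let real numbers $K>0$, $h(v)\ge0$ and $\Delta(v,w)\ge d(v,w)$ be given, for $v\ne w$ in $W_+$. Then there are beliefs $P_v$ with densities, and a real constant $\Lambda$, such that:*

*(a) $P_v$ has mean $f(v)$, and $D(P_v\|P_w)=\Delta(v,w)$ for $v\ne w$.*

*(b) $L_{x(v)}(P_v)=\Lambda+h(v)$. For the other letter $y$, we have $L_y(P_v)=\infty$ if $|v|\ge2$, and $L_y(P_v)\ge\Lambda+h(v)+K$ if $|v|=1$.*

*(c) $D(P_0\|P_\varnothing)=D(P_1\|P_\varnothing)<\infty$.*

*(d) For some $a>0$, every neighborhood $V$ of $1/4$ satisfies $\liminf_{|v|\to\infty}P_v(V)\ge a/2$.*

*Proof.* Let $f$ take values in $[\delta,1-\delta]$, and put $a=\delta/4$. We take

$$P_v=(1-4a)F_v+a\,(T_v+Y_v+S_v+M_v).$$

The component $M_v$ will come from Lemma 2, and the others live outside $A$. All components except $F_v$ have mean $1/2$, and the last three have $L_0=L_1$. For $t\le1/4$, let $\tau_t$ be uniform on $(0,t)\cup(1-t,1)$, and put $\tau=\tau_{1/4}$.

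*The component $F_v$ sets the forecast.* Mix the uniform laws on $(0,\delta/2)$ and $(1-\delta/2,1)$, giving the second the weight

$$\frac12+\frac{f(v)-1/2}{(1-\delta)(1-\delta/2)}.$$

Then $P_v$ has mean $f(v)$. The weights are bounded away from 0 and 1, so $D(F_v\|F_w)\le\kappa(f(v)-f(w))^2$ for large $\kappa$. Both $L_0(F_v)$ and $L_1(F_v)$ are bounded in $v$.

*The component $T_v$ records the type.* For $k\ge4$, let $\nu_{0,k}$ be the mixture with mean $1/2$ of the uniform laws on $(0,e^{-k})$ and $(3/4,1)$. The weight of the first lies in $[3/7,1/2]$. Let $\nu_{1,k}$ be its mirror image. Then $L_x(\nu_{x,k})$ is bounded in $k$, while

$$3k/7\le L_{1-x}(\nu_{x,k})\le k,\qquad D(\nu_{x,k}\|P_\varnothing)\le k.$$

For $4\le n\le\infty$, define $T^{x,n}$ by giving weight $k^{-2}$ to $\nu_{x,k}$ for $k\le n$, weight $k^{-3}$ to every other $\nu_{y,k}$, and the remaining weight to $\tau$. The remaining weight exceeds $1/2$. By (8), the divergence between any two of these mixtures is at most $\ln2+\sum_kk^{-2}\ln k$. We take $\kappa$ larger than this number too, which fixes $\kappa$.

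The quantity $L_x(T^{x,n})$ is bounded uniformly in $n$, whereas $L_{1-x}(T^{x,n})\ge\frac37\sum_{k=4}^n1/k$. Put $T_v=T^{x(v),\infty}$ for $|v|\ge2$. For a one-letter word $x$, put $T_x=T^{x,n}$, with $n$ finite and so large that the contribution of $F_x$ and $T_x$ to $L_{1-x}(P_x)-L_x(P_x)$ is at least $K$. Since $n$ is finite, $D(T_x\|P_\varnothing)<\infty$.

*The component $Y_v$ records the length.* Let $\xi$ be a standard normal variable with distribution function $\Phi$. Let $Y_v$ be the law of $\frac18(1+\Phi(\xi+\ln|v|))$, symmetrized about $1/2$. Then $D(Y_v\|Y_w)=\frac12\ln^2(|v|/|w|)$, the values $L_x(Y_v)$ are bounded, and (d) holds.

*The component $S_v$ sets $L_{x(v)}$.* Let $l(v)$ be the contribution of the other four components to $L_{x(v)}(P_v)$. It is bounded in $v$, and by Lemma 2 it does not depend on the choice of $M_v$. Choose $\Lambda_0>\sup_vl(v)$ and put $b_v=(\Lambda_0+h(v)-l(v))/a>0$. Choose $\epsilon_v>0$ with

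$$\sum_v\epsilon_v(1+b_v)\le\tfrac14,\qquad\max\{2\epsilon_v,\ \epsilon_v\ln(1/\epsilon_v)\}\le2^{-|v|}.$$

The function $t\mapsto L_1(\tau_t)$ is continuous and at least $\frac12\ln(1/t)$. Hence there is $t_v$ such that

$$(\epsilon_v-\epsilon_v^2)\big(L_1(\tau_{t_v})-L_1(\tau)\big)=b_v.$$

Let $S_v$ give weight $\epsilon_v$ to $\tau_{t_v}$, weight $\epsilon_u^2$ to $\tau_{t_u}$ for each $u\ne v$, and the remaining weight to $\tau$. Then

$$L_x(S_v)=L_1(\tau)+\sum_{u\in W_+}\frac{\epsilon_ub_u}{1-\epsilon_u}+b_v,$$

which gives (b). By (8), $D(S_v\|P_\varnothing)\le2L_1(S_v)<\infty$, and

$$D(S_v\|S_w)\le\epsilon_v\ln(1/\epsilon_v)+2\epsilon_w\le2^{-|v|}+2^{-|w|}.$$

*The component $M_v$ sets the divergences.* Every $P_v$, as well as $P_\varnothing$, gives mass $a$ to $A$. Thus

$$D(P_v\|P_w)=D^{\rm out}(v,w)+aD(M_v\|M_w),$$

where $D^{\rm out}$ is the contribution of the complement of $A$. For $v\ne w$ in $W_+$, the bounds above and (8) give

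$$D^{\rm out}(v,w)\le d(v,w)-(1-a)\big(2^{-|v|}+2^{-|w|}\big).$$

Put $E_{vw}=(\Delta(v,w)-D^{\rm out}(v,w))/a$, which is at least $2^{-|v|}+2^{-|w|}$. Set all entries involving $\varnothing$ equal to 1. Since $D^{\rm out}(0,\varnothing)$ and $D^{\rm out}(1,\varnothing)$ are finite, we can then raise one of $E_{0\varnothing}$ and $E_{1\varnothing}$ to obtain (c). Condition (11) holds on $W$, and Lemma 2 gives (a). ∎

### 4.4 Theorem 1: sufficiency

Assume (2). We choose $h$, $\Delta$ and $K$, and then take the beliefs given by Lemma 3. These beliefs will all have zero cost.

**Step 1: the values $h$.** Every nonempty history lies on exactly one sequence $u_n=wx^n$, $n\ge1$, where $w$ is empty or ends in $1-x$. On such a sequence, put $\sigma_j=\sqrt{d(u_j,u_{j-1})}$ for $j\ge2$. The type changes at most once along the sequence, so

$$\sum_{j>n}\sigma_j^2\le\kappa R(u_n)+\kappa+4.$$

Define the forward maximal averages

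$$\sigma_j^*=\sup_{k\ge j}\frac{\sigma_j+\dots+\sigma_k}{k-j+1}.$$

The Hardy–Littlewood maximal inequality [21] bounds $\sum_{j>n}(\sigma^*_j)^2$ by an absolute constant times $\sum_{j>n}\sigma_j^2$. For histories of length at least two, set

$$h(u_n)=3\sum_{j>n}(\sigma_j^*)^2,\qquad g(u)=h(u)+d(u,u^-).$$

The numbers $d(u,u^-)$ are bounded. Hence, for a constant $c$,

$$0<h(u)\le g(u)\le c\,(1+R(u)),\qquad\lim_{n\to\infty}g(wx^n)=0\ \text{ for all }w,x.\tag{12}$$

For $k>n$, the triangle inequality gives

$$d(u_n,u_k)\le\Big(\sum_{j=n+1}^k\sigma_j\Big)^2\le2\sum_{j=n+1}^k\sigma_j\sum_{i=j}^k\sigma_i\le2\sum_{j=n+1}^k(k-j+1)(\sigma_j^*)^2.$$

When $|u_n|\ge2$, we also have

$$\sum_{j=n+1}^k\big[h(u_n)-h(u_j)\big]=3\sum_{j=n+1}^k(k-j+1)(\sigma_j^*)^2.$$

Since $\sigma_j\le\sigma_j^*$, it follows that for $|v|\ge2$, $x=x(v)$ and $n\ge0$,

$$d(v,vx^n)+\sum_{j=1}^n\big[g(vx^j)-h(v)\big]\le0.\tag{13}$$

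For the one-letter words we set $h(0)=h(1)=H$, with $H$ chosen in Step 3.

**Step 2: competitors of length at least two.** For $|v|\ge2$, $x=x(v)$ and $w\in W_+$, define

$$\Delta(v,w)=\sup_{n\ge0}\Big\{d(v,wx^n)+\sum_{j=1}^n\big[g(wx^j)-h(v)\big]\Big\}.$$

The first term is $O(\ln^2n)$, and by (12) the sum tends to $-\infty$ linearly. The supremum is therefore finite, and it satisfies

$$\Delta(v,w)=\max\big\{d(v,w),\ g(wx)-h(v)+\Delta(v,wx)\big\}.\tag{14}$$

By (13), $\Delta(v,v)=0$. Then (14) gives $\Delta(v,v^-)=d(v,v^-)$. Consequently, $G_u(P_u)=\Lambda+g(u)$ whenever $|u|\ge2$.

We claim that, for every $u\in W_+$ and $|v|\ge2$,

$$G_u(P_v)\ge G_u(P_u)+D(P_v\|P_u).\tag{15}$$

If $x(u)\ne x(v)$, the left side is infinite by Lemma 3(b). If $|u|=1$, it is infinite because Lemma 3(b) and (7) force $D(P_v\|P_\varnothing)=\infty$. In the remaining case, (15) follows from (14) with $w=u^-$.

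**Step 3: competitors of length one.** For part (i), take $K=1$ and $H>\max_{|u|=2}g(u)$. For $|v|=1$ and $w\ne v$, put

$$\Delta(v,w)=d(v,w)+g(w0)+g(w1).$$

Then $G_u(P_v)>G_u(P_u)$ whenever $u\ne v$. For $|u|=1$, this follows from Lemma 3(b,c). For $u^-=v$, it follows from the choice of $H$. Otherwise it follows from the choice of $\Delta$. Together with (15), this shows that $P_u$ is the unique minimizer of $G_u$ among the beliefs $P_v$, $v\in W_+$.

For part (ii), assume (3). By (12), we can choose $K$ such that

$$d(v,w)+\sum_{t=2}^{|w|}g(w_{1:t})\le K|w|\qquad(|v|=1,\ w\in W_+).$$

Put $H=2K$ and, for $|v|=1$, define

$$\Delta(v,w)=\sup_{z\in W}\Big\{d(v,wz)+\sum_{j=1}^{|z|}\big[g(wz_{1:j})-H\big]\Big\}.$$

The expression in braces is at most $K(|w|-|z|)$. Hence $d(v,w)\le\Delta(v,w)\le K|w|$ and $\Delta(v,v)=0$. For both letters $x$, we have

$$\Delta(v,w)+H\ge g(wx)+\Delta(v,wx),\qquad L_x(P_v)\ge\Lambda+H.$$

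This gives (15) for $|u|\ge2$. If $u$ is the other one-letter word, (15) follows from Lemma 3(b,c) and $\Delta(v,u)\le K$. Thus, in part (ii), inequality (15) holds for all $u,v\in W_+$.

**Step 4: closing the family.** For part (i), let the family be the weak closure of $\{P_v:v\in W_+\}$. Any new point is a limit along histories whose lengths tend to infinity. By Lemma 3(d), it has an atom at $1/4$. Since every $P_w$ has a density, every $G_u$ is infinite at such a point. The hard constraint therefore generates $(P_u)$.

For part (ii), let the family be the weakly closed convex hull. Any member $Q$ is a limit of finite mixtures $\sum_vt_v^{(n)}P_v$. Passing to a subsequence, assume that $t_v^{(n)}\to t_v$ for every $v$.

If $\sum_vt_v<1$, the missing weight escapes to arbitrarily long histories. By Lemma 3(d), every closed neighborhood of $1/4$ then has $Q$-mass at least $a(1-\sum_vt_v)/2$. So $Q$ has an atom, and $G_u(Q)=\infty$.

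If $\sum_vt_v=1$, the weights converge in $\ell^1$, and $Q=\sum_vt_vP_v$. By (15) and Lemma 1(b), $G_u(Q)\ge G_u(P_u)+D(Q\|P_u)$. Thus $P_u$ is again the unique minimizer.

Both families are compact, since they are closed sets of probability measures on $[0,1]$. ∎

### 4.5 Proof of the corollary

In each case we exhibit an interior rule with bounded $R$, so that Theorem 1(ii) applies. For (a), freeze the forecast after trial $N$. For (b), note that $R(w)\le\sum_{n\ge1}\operatorname{var}_n(f)^2$.

For (c), let $q_p$ be the quantile function of $\mu_p$. Put $f=1/2$ on constant words. For any other word $w$, let $\bar w$ be its longest prefix that ends with two different letters, and let $n_1$ be the number of heads in $\bar w$. Define

$$f(w)=q_{n_1/|\bar w|}\big(n_1\sqrt2\bmod1\big).$$

Repeating the last outcome does not change $\bar w$, so $R\equiv0$.

Flip the coin $p$ a total of $N$ times, and condition on any nonconstant value of the last $k$ flips. Then $N-|\bar w|$ is constant, and $n_1$ is a binomial variable with parameters $(N-k,p)$ plus a constant. As $N\to\infty$, the ratio $n_1/|\bar w|$ tends to $p$ in probability. The variable $n_1\sqrt2\bmod1$ becomes uniform, because its $j$th Fourier coefficient has modulus $|1-p+pe^{2\pi ij\sqrt2}|^{N-k}$, which tends to zero for $j\ne0$.

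The map $(p',y)\mapsto q_{p'}(y)$ is continuous at $(p,y)$ whenever $q_p$ is continuous at $y$, which holds for almost every $y$. The conditional law of the forecast thus tends to $\mu_p$. Finally, the probability that the last $k$ flips are all equal tends to zero as $k\to\infty$. ∎

### 4.6 Smooth costs: proof of Theorem 2

The belief will store the recent outcomes in a small amount of mass near 0 and 1, and the rest of its mass will display the forecast.

Choose $k$ and $0<\gamma\le1/8$ with $\operatorname{var}_k(f)+5\gamma<\varepsilon$, and define $\lambda$ by $\gamma=1/(1+\lambda)$. Let $\mathcal S$ be the set of words of lengths 1 to $k$, and let $[w]$ consist of the last $\min(k,|w|)$ letters of $w$. The *successors* of $s\in\mathcal S\cup\{\varnothing\}$ are $[s0]$ and $[s1]$. Along a history $x_1x_2\cdots$, put $s_t=[x_1\cdots x_t]$ and $s_0=\varnothing$. It suffices to produce forecasts within $5\gamma$ of $f(s_t)$.

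**Step 1: a leaky score that identifies $s_t$.** Let $r(v)$ be the length of the final streak of $v\in\mathcal S$, and put $\zeta=\gamma^{2k+1}/8$. Define

$$b(s,v)=\mathbf 1[v\ne s]\Big(\zeta+\gamma^{2r(v)}\mathbf 1[v\text{ is a successor of }s]\Big),\qquad c(v)=\tfrac12\gamma^{2r(v)+1}\mathbf 1[r(v)<k],$$

$$z_t(v)=\sum_{j=0}^t\gamma^jb(s_{t-j},v)-\sum_{j=0}^{t-1}\gamma^j\Big(c(v)+\mathbf 1[x_{t-j}\ne x(v)]\Big).$$

We claim that

$$z_t(s_t)\ge z_t(v)+\zeta\qquad(t\ge1,\ v\ne s_t).\tag{16}$$

Let $y(v)$ be $z_t(v)$ without the terms in $\zeta$ and without the mismatch terms $\mathbf 1[x_{t-j}\ne x(v)]$. Write $r=r(s_t)$, and note that $\sum_j\gamma^j\le8/7$. If $r<k$, then $s_t\ne s_{t-1}$, so $y(s_t)\ge\frac37\gamma^{2r+1}$. If $r=k$, then $y(s_t)\ge0$. There are three kinds of competitor $v\ne s_t$.

- If $x(v)=x_t$ and $r(v)>r$, then $r<k$ and $y(v)\le\frac87\gamma^{2r+2}\le\frac17\gamma^{2r+1}$.
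- If $x(v)=x_t$ and $r(v)\le r$, then $r(v)<k$, and $v$ is a successor of neither $s_t$ nor $s_{t-1}$. Hence $y(v)\le(\frac87\gamma^2-\frac12\gamma)\gamma^{2r(v)}\le-\frac5{14}\gamma^{2k+1}$.
- If $x(v)\ne x_t$, the mismatch terms total at least 1 for $v$ and at most $1/7$ for $s_t$, while $y(v)\le1/56$.

In the first two cases the mismatch terms of $v$ and $s_t$ coincide. In all cases, $s_t$ leads by at least $\frac27\gamma^{2k+1}$ before the terms in $\zeta$ are restored. These terms reduce the lead by at most $\frac87\zeta=\frac17\gamma^{2k+1}$, which proves (16).

**Step 2: the functions $\phi_s$.** Let $n$ and $\beta$ be large, with $n$ chosen first. Take disjoint intervals $I_v$, $v\in\mathcal S$, such that

$$I_v\subset\{p:e^{-\beta}\le\ell_{1-x(v)}(p)\le2e^{-\beta}\},\qquad|I_v|=|\mathcal S|^{-1}e^{-2\beta+\beta\gamma b(\varnothing,v)}.$$

They fit because their total length is at most $e^{-\beta}$. Let $I$ be their union. For $s\in\mathcal S$, put

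$$\phi_s(p)=\begin{cases}\beta\,[\,c(v)+(1-\gamma)b(\varnothing,v)-b(s,v)\,],&p\in I_v,\\[2pt] (n/\gamma)\,(p-f(s))^2,&p\notin I,\end{cases}$$

and define

$$V_t=\sum_{j=0}^{t-1}\gamma^{j+1}\big(\ln\ell_{x_{t-j}}-\phi_{s_{t-j}}\big).$$

Call a belief $Q$ *$t$-adapted* if $\gamma\le Q(I)\le2\gamma$ and its density is a constant multiple of $e^{V_t}$ on each of $I$ and $I^c$. We establish two properties of such beliefs.

First, their mean is within $5\gamma$ of $f(s_t)$. On $I^c$, the density is proportional to $\rho(p)e^{-n'(p-\bar f)^2}$, where $n'\ge n$ and $p(1-p)\le\rho\le1$. The center $\bar f$ is the average of the values $f(s_{t-j})$ with weights $\gamma^j$, so $|\bar f-f(s_t)|\le\gamma$. The set $\{|p-\bar f|\le\gamma/2\}$ contains an interval of length $\gamma/4$ inside $[\gamma/4,1-\gamma/4]$, and this interval misses $I$ once $2e^{-\beta}<\gamma/4$. Therefore

$$Q\big(|p-\bar f|>\gamma\ \big|\ I^c\big)\le c_\gamma e^{-3n\gamma^2/4},$$

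where $c_\gamma$ depends only on $\gamma$. Fix $n$ so that the right side is at most $\gamma$. The conditional mean on $I^c$ is then within $3\gamma$ of $f(s_t)$, and the claim follows from $Q(I)\le2\gamma$.

Second, for large $\beta$,

$$\int\phi_{s_t}\,dQ>\int\phi_s\,dQ+2\qquad(s\ne s_t).\tag{17}$$

On $I_v$, the function $\ln\ell_x$ is within $\ln2$ of $-\beta\mathbf 1[x\ne x(v)]$. Substitution gives

$$\ln\int_{I_v}e^{V_t}dp=-\ln|\mathcal S|-2\beta+\beta\gamma z_t(v)+O(1),$$

with an error of at most $\ln 2$. By (16), $Q(I_{s_t}\mid I)\to1$ as $\beta\to\infty$, uniformly over histories. Now $b(s,s_t)\ge\zeta$, $b(s_t,s_t)=0$ and $0\le b\le1$. For large $\beta$, the difference of the integrals in (17) is thus at least $\beta\gamma\zeta/2-n/\gamma$, which exceeds 2. Fix such a $\beta$.

**Step 3: the cost.** Let $(\xi_s)$ be independent variables with a smooth density supported in $[-1,1]$. For a constant $\Theta>0$, take the second term of (4) to be

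$$\mathbb E\max_{s\in\mathcal S}\Big(\int\phi_s\,dQ+\xi_s\Big)+\frac\Theta\gamma\Big(Q(I)-\frac{3\gamma}2\Big)^2,$$

plus a constant that makes it nonnegative on beliefs. It is a smooth convex function of the expectations of the $\phi_s$ and of $\mathbf 1_I$. By (17), its derivative at a $t$-adapted belief $Q$ is integration against $\phi_{s_t}+\theta\mathbf 1_I$, where

$$\theta=\frac{2\Theta}\gamma\Big(Q(I)-\frac{3\gamma}2\Big).\tag{18}$$

We show by induction that the belief after $t\ge1$ flips is $t$-adapted. Let $P$ be the preceding density, which is uniform or $(t-1)$-adapted. If the second term of the cost is replaced by $\int(\phi_{s_t}+\theta\mathbf 1_I)\,dQ$, the objective becomes $(1+\lambda)D(Q\|Q_\theta)$ plus a constant, where

$$Q_\theta\propto\big(P\,\ell_{x_t}\,e^{-\phi_{s_t}-\theta\mathbf 1_I}\big)^\gamma.$$

This density is a multiple of $e^{V_t}$ on each of $I$ and $I^c$. The integrals of $e^{V_t}$ over these two sets are bounded above and away from zero, uniformly over all histories. Also $P(I)\in[\gamma,2\gamma]\cup\{|I|\}$. Hence the log-odds of $I$ under $Q_\theta$ equal $-\gamma\theta+O(1)$, with a bound independent of the history and of $\Theta$.

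Fix $\Theta$ so large that $Q_{-\Theta}(I)>2\gamma$ and $Q_\Theta(I)<\gamma$ always hold. By continuity, some $\theta\in(-\Theta,\Theta)$ solves (18) with $Q=Q_\theta$, and this $Q_\theta$ is $t$-adapted. A convex function lies above its tangent, so $Q_\theta$ is also the unique minimizer of the true objective. ∎

### 4.7 Measured posteriors: proof of Theorem 3

**Necessity.** Add the inequalities $G_{w1}(P_{w0})\ge G_{w1}(P_{w1})$ and $G_{w0}(P_{w1})\ge G_{w0}(P_{w0})$. The costs and the divergences from $P_w$ are finite and cancel, which leaves (5) for the generated beliefs. For a convex cost, Lemma 1(a) supplies the two further terms of (6). Both inequalities pass to the limit $\varepsilon\to0$, the second by lower semicontinuity.

**Sufficiency.** Let $\chi=1$ in the convex case and $\chi=0$ otherwise, and put $Q_\varnothing=P_\varnothing$.

We first make the inequalities strict. The densities $\frac12+\ell_1$ and $\frac12+\ell_0$ differ by 1 in mean log-odds, and the sum of their two divergences is at most $\frac12\ln3<1$. Mix a small common proportion of $\frac12+\ell_x$ into each $Q_{wx}$. By joint convexity, the relevant inequalities become strict. All densities are now bounded below, so all divergences $D(Q_v\|Q_w)$ are finite.

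Let $Q'_v$ be obtained from $Q_v$ by spreading its mass in $A$ uniformly over the complement of $A$. This Markov kernel does not increase divergences. Put $P_v=(1-a)Q'_v+aM_v$, with $M_v$ as in Lemma 2, and note that $P_\varnothing$ is uniform. The values $L_x(P_v)$ do not depend on the choice of $M_v$. As $a\to0$, they tend to $L_x(Q_v)$, and $P_v\to Q_v$ in total variation. Fix $a$ so small that the required accuracy is met and

$$m(P_{w1})-m(P_{w0})>\chi\big[D(Q_{w1}\|Q_{w0})+D(Q_{w0}\|Q_{w1})\big].\tag{19}$$

By Lemma 2, for distinct histories of length at most $N$, we may now set $D(P_v\|P_w)$ equal to any numbers $\Delta(v,w)>D(Q_v\|Q_w)$. Let $B$ exceed all the $D(Q_v\|Q_w)$ and all the $L_x(P_v)$. Put $\Delta(v,v)=0$, and choose the other entries as follows.

- Between $w0$ and $w1$, take $\Delta<B$, so close to its lower bound that (19) holds with $\Delta$ on the right side.
- If $|v|>|w|$ and $v^-\ne w$, take $\Delta(v,w)=4BN(|v|-|w|)$.
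- In all other cases, take $\Delta(v,w)=B$.

By (19), we can choose the difference $c(w1)-c(w0)$ so that

$$L_0(P_{w0})-L_0(P_{w1})+\chi\Delta(w1,w0)<c(w1)-c(w0)<L_1(P_{w0})-L_1(P_{w1})-\chi\Delta(w0,w1).$$

This difference lies in $(-B,B)$. We can thus also arrange that $0\le c(v)-4B(N-|v|)<B$ for every nonempty $v$.

We claim that, for $u=wx$ and every nonempty $v\ne u$,

$$\Delta(v,w)+L_x(P_v)+c(v)>\Delta(u,w)+L_x(P_u)+c(u)+\chi\Delta(v,u).\tag{20}$$

If $v^-=w$, this is the choice of $c$. In general, the right side is less than $3B+4B(N-|u|)+\Delta(v,u)$. If $|v|<|u|$, then $\Delta(v,u)=B$ and $c(v)\ge4B(N-|u|+1)$, so (20) holds. In the remaining case, put $j=|v|-|u|$, so that $0\le j\le N-1$. Then $\Delta(v,w)=4BN(j+1)$ and $\Delta(v,u)\le B+4BNj$. The left side exceeds the right by more than $4B(N-j-1)\ge0$.

If $\chi=0$, set $C[P_v]=c(v)$ for $1\le|v|\le N$, and $C=\infty$ elsewhere. By (20), this cost generates $(P_v)$. If $\chi=1$, set

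$$C[Q]=\min\Big\{\sum_vt_vc(v):\ Q=\sum_vt_vP_v,\ t_v\ge0\Big\},$$

where the sums run over $1\le|v|\le N$ and $\min\emptyset=\infty$. This cost is convex, and $C[P_u]\le c(u)$. By (20) and Lemma 1(b), $G_u(Q)\ge G_u(P_u)+D(Q\|P_u)$ for every $Q$. So $P_u$ is the unique minimizer at each of the first $N$ flips. ∎

## References

[1] J. S. Bowers and C. J. Davis. Bayesian just-so stories in psychology and neuroscience. *Psychological Bulletin* 138:389–414, 2012.

[2] A. Wald. An essentially complete class of admissible decision functions. *Annals of Mathematical Statistics* 18:549–555, 1947.

[3] F. Lieder and T. L. Griffiths. Resource-rational analysis: understanding human cognition as the optimal use of limited computational resources. *Behavioral and Brain Sciences* 43:e1, 2020.

[4] A. Prat-Carrabin, F. Meyniel, M. Tsodyks and R. Azeredo da Silveira. Biases and variability from costly Bayesian inference. *Entropy* 23:603, 2021. arXiv:2107.03231.

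[5] A. Prat-Carrabin, F. Meyniel and R. Azeredo da Silveira. Resource-rational account of sequential effects in human prediction. *eLife* 13:e81256, 2024.

[6] T. Strzalecki. Variational Bayes and non-Bayesian updating. arXiv:2405.08796, 2024.

[7] A. Dominiak, M. Kovach and G. Tserenjigmid. Inertial updating. Working paper, 2023.

[8] C. Zhao. Pseudo-Bayesian updating. *Theoretical Economics* 17:253–289, 2022.

[9] F. Meyniel, M. Maheu and S. Dehaene. Human inferences about sequences: a minimal transition probability model. *PLoS Computational Biology* 12:e1005260, 2016.

[10] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review* 8:67–77, 1967.

[11] A. Caplin and M. Dean. Revealed preference, rational inattention, and costly information acquisition. *American Economic Review* 105:2183–2203, 2015.

[12] E. Shmaya and L. Yariv. Experiments on decisions under uncertainty: a theoretical framework. *American Economic Review* 106:1775–1801, 2016.

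[13] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16:191–200, 1987.

[14] T. Broderick, N. Boyd, A. Wibisono, A. C. Wilson and M. I. Jordan. Streaming variational Bayes. *Advances in Neural Information Processing Systems* 26, 2013.

[15] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3:146–158, 1975.

[16] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3:538–543, 1993.

[17] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *Conference on Learning Theory*, 2010.

[18] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161:307–345, 2017.

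[19] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming* 194:41–83, 2022.

[20] W. Rudin. *Functional Analysis*, 2nd edition, Theorem 5.5. McGraw-Hill, 1991.

[21] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica* 54:81–116, 1930.
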